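# Piecewise Linear Function Fitting with Nearly the Fewest Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous piecewise linear (PWL) function with $B$ free breakpoints can be fitted optimally to $I$ data points by mixed-integer linear or convex quadratic programming. The models of Rebennack and Krasko, and their later refinements, use on the order of $IB$ binary variables. Their optimality guarantee refers to prescribed bounds on slopes and intercepts. For $3\le B<I$, we give models of size $O(IB\log I)$ with only $O(B\log(2I/B))$ binary variables. They describe the feasible fits by an ideal formulation. They are optimal among all continuous PWL functions with $B$ breakpoints, for absolute, squared and maximum differences. We also prove a lower bound for every exact mixed-integer model whose relaxation is jointly convex in the variables and the data values. Our number of binary variables is at most three times this bound. It exceeds the bound by at most one if $4(B-2)\le I-2$ and $3(B-2)^3\le(I-2)^2$. Finally, for fitting a continuous function in the maximum norm, we determine exactly how slope bounds affect the optimal error.

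**Key words:** piecewise linear function; free-knot linear spline; mixed-integer linear programming (MILP); mixed-integer quadratic programming (MIQP); ideal formulation; logarithmic formulation; midpoint lemma

## 1. Introduction

Continuous piecewise linear (PWL) functions serve as regression models and as substitutes for non-linear terms in optimization problems. With fixed breakpoints, finding the best fit is a convex problem. With free breakpoints it is not, and an exact method has to make combinatorial decisions. This paper asks how many integer variables are needed to express these decisions.

Toriello and Vielma (2012) gave a mixed-integer linear programming (MILP) model for fitting convex PWL functions. General continuous PWL functions were treated with non-convex constraints by Goldberg et al. (2014, 2021). Rebennack and Krasko (2020) and Kong and Maravelias (2020) showed that linear constraints suffice, and Warwicker and Rebennack (2022) compared these two approaches. Ploussard (2024) tightened a model that minimizes the number of segments. Recently, Narula et al. (2026) obtained formulations whose relaxations have an integral projection onto the variables that assign data points to segments. The fitting models in this line of work use about one binary variable for each pair of a data point and a segment.

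Our starting point is Theorem 2 of Rebennack and Krasko (2020). For $I$ data points and $B$ breakpoints, their models have $O(IB)$ constraints and $B(I+1)-I-2$ binary variables. They return a function that is optimal among those with slopes and intercepts in given intervals. Rebennack and Krasko leave open how these intervals influence the fit and how to choose them safely.

Specialized algorithms exist as well, for the maximum difference (Goodrich 1995, Warwicker and Rebennack 2024) and as approximation schemes for sums of differences (Aronov et al. 2006). Our subject is formulations, and we make no claim about running times.

Logarithmic encodings are a standard way to save binary variables (Vielma et al. 2010, Vielma and Nemhauser 2011, Huchette and Vielma 2019). A union of $N$ polytopes has a formulation with $\lceil\log_2N\rceil$ binary variables that is *ideal*, meaning that the vertices of its relaxation satisfy the integrality constraints. The general construction, however, has continuous variables for each polytope, and in the fitting problem $N$ grows exponentially with $B$. We obtain essentially the same number of binary variables without listing the polytopes.

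Let $3\le B<I$, $n=I-2$ and $k=B-2$. Our results are as follows.

- **Models.** For the three usual metrics, we construct exact models of size $O(IB\log I)$ with $O(B\log(2I/B))$ binary variables. The feasible fits are described ideally, and the optimum is global without any restriction on slopes or intercepts. A variant has $O(IB)$ variables and constraints and the same order of binary variables (Theorems 1 and 2).
- **Lower bound.** Every exact model whose relaxation is jointly convex in the variables and the data values needs at least $\log_2\max\{\binom nk,\,2^k\binom{n-k}{k}\}$ integer variables, whatever its size. Our models of size $O(IB\log I)$ are always within a factor of three of this bound. They are within one variable of it if $4k\le n$ and $3k^3\le n^2$ (Theorems 3 and 4). For convex PWL functions and $2k\le n$, the minimum is exactly $\lceil\log_2\binom{n-k}{k}\rceil$ (Theorem 5).
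- **Slope bounds.** For a continuous function and the maximum difference, we give a formula for the optimal error under slope bounds. It identifies all safe slope intervals (Theorem 6).

To our knowledge, no earlier model for this problem has so few binary variables, and no such lower bound was known.

Sect. 2 states the problem and derives safe slope bounds. The models are built in Sect. 3 and the lower bounds are proved in Sect. 4. Sect. 5 treats continuous functions, Sect. 6 evaluates the bounds at benchmark sizes, and Sect. 7 concludes.

## 2. The Discrete Data Fitting Problem

We first fix notation (Sect. 2.1). We then show that the data themselves supply valid slope bounds (Sect. 2.2).

### 2.1. Functions, Data and Metrics

**Definition 1.** Let $\mathcal P_B$ be the set of continuous functions on $[\underline X,\overline X]$ that consist of at most $B-1$ affine segments. Such a function has at most $B$ breakpoints, the two endpoints included. For $a\le b$, let $\mathcal P_B[a,b]$ be the subset in which every segment has slope in $[a,b]$. □

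Throughout, $3\le B<I$, so that $n=I-2$ and $k=B-2$ satisfy $1\le k<n$. We number the $I$ data points $(X_j,Y_j)$ from zero, with
$$\underline X=X_0<X_1<\dots<X_{n+1}=\overline X .$$
The metric $d(Y,y)$ is one of
$$\sum_j|Y_j-y_j|,\qquad \sum_j(Y_j-y_j)^2,\qquad \max_j|Y_j-y_j| .$$
Let $S$ and $S[a,b]$ be the sets of vectors $(p(X_0),\dots,p(X_{n+1}))$ with $p\in\mathcal P_B$ and $p\in\mathcal P_B[a,b]$, respectively. The fitting problem is to minimize $d(Y,y)$ over $y\in S$. The minimum exists because $S$ is closed, as Lemma 2 will show.

The secant slopes of $y\in\mathbb R^I$ and their differences are
$$s_j(y)=\frac{y_{j+1}-y_j}{X_{j+1}-X_j}\quad(0\le j\le n),\qquad z_j(y)=s_j(y)-s_{j-1}(y)\quad(1\le j\le n).$$

### 2.2. Deriving Safe Slope Bounds

A segment that is steeper than the target can be flattened without adding a breakpoint and without increasing the error anywhere.

**Lemma 1.** *Let $a\le b$, let $g:[\underline X,\overline X]\to\mathbb R$ have all its difference quotients in $[a,b]$, and let $p\in\mathcal P_B$. There is $q\in\mathcal P_B[a,b]$ such that $q(x)$ lies between $p(x)$ and $g(x)$ for every $x$. If $p$ is convex, then $q$ can be chosen convex.*

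*Proof.* We first remove the slopes above $b$. Subtract $bx$ from both functions. Then $g$ is non-increasing, and the segments to be removed are those of positive slope.

Let $[\alpha,\beta]$ be the leftmost such segment. On it, $p-g$ is continuous and strictly increasing. Let $x^*$ minimize $|p-g|$ over $[\alpha,\beta]$, and put $c=p(x^*)$. Then $c\ge g(x^*)$ if $x^*<\beta$, and $c\le g(x^*)$ if $x^*>\alpha$.

If $x^*=\beta$, set $\beta'=\beta$. Otherwise let $\beta'$ be the first point to the right of $x^*$ at which $p=c$, or $\overline X$ if there is none. In this case $\beta'\ge\beta$, and $g\le c\le p$ on $[x^*,\beta']$.

If $x^*=\alpha$, set $\alpha'=\alpha$. Otherwise let $\alpha'$ be the last point to the left of $x^*$ at which $p=c$, or $\underline X$ if there is none. In this case $\alpha'\le\alpha$, and $p\le c\le g$ on $[\alpha',x^*]$.

Replace $p$ by the constant $c$ on $[\alpha',\beta']$. The result is continuous and lies between $p$ and $g$. The constant segment takes the place of $[\alpha,\beta]$, and every other segment is kept, shortened or deleted. So the number of segments does not grow, and the number with positive slope falls. If $p$ is convex, the slopes left of $\alpha'$ are non-positive and those right of $\beta'$ are positive, so convexity is kept.

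Repeat until no positive slope is left, and add $bx$ back. All slopes are now at most $b$, and every newly created slope equals $b$. The same procedure, applied after the reflection $x\mapsto-x$, removes the slopes below $a$ and creates only slopes equal to $a\le b$. □

**Theorem 1.** *Suppose that $[a,b]$ contains $s_0(Y),\dots,s_n(Y)$. For each of the three metrics, a best fit in $\mathcal P_B[a,b]$ is a best fit in $\mathcal P_B$. The same holds if both classes are restricted to convex functions.*

*Proof.* Let $g$ be the linear interpolant of the data. For any $p\in\mathcal P_B$, Lemma 1 gives $q\in\mathcal P_B[a,b]$, convex if $p$ is, with $|q(X_j)-Y_j|\le|p(X_j)-Y_j|$ for all $j$. □

The slope interval used by Goldberg et al. (2014), which is the case $\kappa=0$ of equation (8) in Rebennack and Krasko (2020), is therefore always safe. For the related question of sparsest interpolation under a Lipschitz constraint, see Aziznejad et al. (2022).

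## 3. Ideal Formulations with Few Binary Variables

We write $S$ as a union of polyhedral cones indexed by patterns (Sect. 3.1). A network flow then selects a pattern and a point of its cone (Sect. 3.2). The binary variables store only a short code for the pattern (Sect. 3.3). Sect. 3.4 assembles the models.

### 3.1. Patterns

A *run* of $z\in\mathbb R^n$ is a maximal set of consecutive indices on which $z$ is strictly positive, or on which it is strictly negative. Put
$$\gamma(z)=\sum_{\text{runs }R}\big\lceil |R|/2\big\rceil .$$
We cover the indices $1,\dots,n$ by tiles of four types.

| Tile | Indices covered | Condition on $z$ |
|---|---|---|
| $\mathsf O$ | $j$ | $z_j=0$ |
| $\mathsf F$ | $j$ | none |
| $\mathsf U$ | $j,\,j+1$ | $z_j\ge0$ and $z_{j+1}\ge0$ |
| $\mathsf D$ | $j,\,j+1$ | $z_j\le0$ and $z_{j+1}\le0$ |

We call $\mathsf F$, $\mathsf U$ and $\mathsf D$ *active*, and we call $\mathsf U$ and $\mathsf D$ *double*.

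**Definition 2.** A *pattern* is a partition of $\{1,\dots,n\}$ into tiles, exactly $k$ of which are active. It is *reduced* if no $\mathsf F$ is adjacent to an $\mathsf O$. A vector $z$ *obeys* a pattern if it satisfies the conditions of all its tiles. The number of reduced patterns is denoted by $N$. □

The quantity $\gamma$ is essentially the knot count for sparsest interpolants found by Debarre et al. (2022); see also Aziznejad et al. (2022). We prove the version that we need.

**Lemma 2.** *For $y\in\mathbb R^I$ and $z=z(y)$, the following are equivalent:*

1. *$y\in S$;*
2. *$\gamma(z)\le k$;*
3. *$z$ obeys a reduced pattern;*
4. *$z$ obeys a pattern.*

*In this case $y$ is interpolated by some $p\in\mathcal P_B$ each of whose segments lies on a line through two consecutive points $(X_j,y_j)$ and $(X_{j+1},y_{j+1})$. Moreover, $y\in S[a,b]$ if and only if $y\in S$ and all $s_j(y)$ lie in $[a,b]$.*

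*Proof.* (1)⇒(2). Write an interpolant as an affine function plus at most $k$ terms $c\,(x-r)_+$. If $r\in[X_j,X_{j+1}]$, the values of $(x-r)_+$ have a non-negative $z$-vector supported in $\{j,j+1\}$. Each index of a run must lie in the support of a term whose coefficient $c$ has the sign of that run. A run $R$ thus needs at least $\lceil|R|/2\rceil$ such terms. No term serves two runs, because runs of equal sign are not adjacent.

(2)⇒(3). Cover each run by double tiles of its sign and at most one $\mathsf F$. Cover the zeros by $\mathsf O$. This uses $\gamma(z)$ active tiles. While there are fewer than $k$, some tile is not an $\mathsf F$. Replacing an $\mathsf O$ by $\mathsf F$, or a double tile by $\mathsf{FF}$, raises the count by one. Once the count is $k$, repeatedly replace an adjacent pair of $\mathsf F$ and $\mathsf O$ by one double tile of the appropriate sign. This keeps the count and removes an $\mathsf F$, so it ends with a reduced pattern.

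(3)⇒(4) is immediate.

(4)⇒(1). The linear interpolant of $y$ is
$$y_0+s_0(y)(x-X_0)+\sum_{j=1}^n z_j\,(x-X_j)_+ .$$
The terms belonging to $\mathsf O$ tiles vanish. On a double tile $\{j,j+1\}$, either both terms vanish or we replace them by
$$(z_j+z_{j+1})(x-r)_+,\qquad r=\frac{z_jX_j+z_{j+1}X_{j+1}}{z_j+z_{j+1}}\in[X_j,X_{j+1}].\tag{1}$$
This changes the function only inside $(X_j,X_{j+1})$, where it extends the two neighboring secant lines until they meet. Each active tile now contributes at most one breakpoint, and each segment lies on a secant line.

The last assertion follows from this construction and from the fact that secant slopes are averages of segment slopes. □

Put
$$L=2^k\binom{n-k}{k},$$
with $L=0$ if $2k>n$. This is the number of patterns without $\mathsf F$. When $k$ is small, these make up almost all reduced patterns.

**Lemma 3.** *Let $\nu=\min\{k,n-k\}$. Then $N\le3^\nu\binom nk$. If $5k<2n$, then*
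$$\log_2N\le\log_2L+\Delta,\qquad\text{where}\quad\Delta=k\log_2\Big(1+\frac{k^2}{(n-k)(2n-5k)}\Big).\tag{2}$$
*If $4k\le n$, then $\Delta\le2.6\,k^3/n^2$.*

*Proof.* A pattern is determined by the first indices and the types of its $k$ active tiles. It is also determined by the first indices and the types of its tiles other than $\mathsf F$, and there are exactly $n-k$ of those. This proves the first bound.

Now let $5k<2n$. Consider the reduced patterns with $f\ge1$ tiles $\mathsf F$. Deleting all $\mathsf O$ tiles leaves a word of $k$ active tiles. Suppose that the $\mathsf F$ tiles form $\rho$ maximal groups in this word. The number of such words is
$$2^{k-f}\binom{f-1}{\rho-1}\binom{k-f+1}{\rho}\le2^{k-f}\binom{f-1}{\rho-1}\binom k\rho .$$
Of the $k+1$ gaps of the word, the two ends included, exactly $f+\rho$ touch an $\mathsf F$. The $n-2k+f>0$ tiles $\mathsf O$ must be placed in the other gaps. This is impossible if $f+\rho>k$. Otherwise the number of placements is
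$$\binom{n-k-\rho}{k-f-\rho}=\binom{n-k}{k}\prod_{i=0}^{\rho-1}\frac{k-i}{n-k-i}\prod_{i=0}^{f-1}\frac{k-\rho-i}{n-2k+1+i}\le\binom{n-k}{k}\Big(\frac{k}{n-k}\Big)^{\rho}\Big(\frac{k}{n-2k}\Big)^{f}.$$
With $\theta=k/(2n-4k)<1$, we have
$$\sum_{f\ge\rho}\binom{f-1}{\rho-1}\theta^f=\Big(\frac{\theta}{1-\theta}\Big)^\rho=\Big(\frac{k}{2n-5k}\Big)^\rho .$$
Summing over $f$ and $\rho$, and adding the $L$ patterns without $\mathsf F$, gives
$$N\le L\sum_{\rho=0}^k\binom k\rho\Big(\frac{k^2}{(n-k)(2n-5k)}\Big)^\rho=L\,2^\Delta .$$
If $4k\le n$, both $n-k$ and $2n-5k$ are at least $3n/4$. Hence $\Delta\le\frac{16}{9\ln2}\,k^3/n^2\le2.6\,k^3/n^2$. □

### 3.2. The Flow Model

**Definition 3.** A *coded network of length $m$* is an acyclic digraph with a source and a sink and with the following data. Parallel arcs are allowed.

- Each node has a position in $\{0,\dots,n\}$. The source has position $0$ and the sink has position $n$.
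- An arc leaving position $j$ is either *blank* and keeps the position, or carries a tile on the indices $j+1,\dots,j+w$ and ends at position $j+w$. The tiles along each source–sink path form a pattern.
- Each arc $e$ has a label $\ell(e)\in\{0,1\}^m$. The labels along each source–sink path sum to a vector in $\{0,1\}^m$, called its *code*. Distinct paths have distinct codes. □

We write the secant slopes as $a+(b-a)t_j$ with $t\in[0,1]^{n+1}$. To generate the 0/1 vectors $t$ that are compatible with a pattern, we expand the network. Each node $v$ gets two copies, $(v,0)$ and $(v,1)$, and the arcs are defined as follows.

- A blank arc from $v$ to $v'$ gives an arc from $(v,\lambda)$ to $(v',\lambda)$ for $\lambda=0,1$.
- An arc from $v$ to $v'$ with a tile on $j+1,\dots,j+w$ gives an arc from $(v,\lambda_0)$ to $(v',\lambda_w)$ for each admissible sequence $(\lambda_0,\dots,\lambda_w)\in\{0,1\}^{w+1}$. Admissible means constant for $\mathsf O$, arbitrary for $\mathsf F$, non-decreasing for $\mathsf U$ and non-increasing for $\mathsf D$. For the new arc $e$, set $t_{j+i}(e)=\lambda_i$ for $1\le i\le w$.
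- A new source has an arc $e$ to copy $\lambda$ of the old source, with $t_0(e)=\lambda$ and label zero, for $\lambda=0,1$. The two copies of the sink are identified.

All other entries $t_j(e)$ are zero, and copied arcs keep their labels. The expansion has at most four arcs for each original arc, plus two.

By construction, the source–sink paths of the expansion correspond to pairs consisting of an original path and a vector $t\in\{0,1\}^{n+1}$ whose differences $(t_j-t_{j-1})_{j=1}^n$ obey the pattern of that path. The vector $t$ is the sum of the $t(e)$ along the expanded path.

With one continuous variable $\varphi_e$ for each arc of the expansion, the model is
$$\min\ d(Y,y)\tag{3a}$$
subject to
$$y_{j+1}-y_j=(X_{j+1}-X_j)\Big(a+(b-a)\sum_e t_j(e)\,\varphi_e\Big)\qquad\forall j=0,\dots,n,\tag{3b}$$
$$\sum_{e\text{ leaving }v}\varphi_e-\sum_{e\text{ entering }v}\varphi_e=\begin{cases}1&\text{if $v$ is the source,}\\-1&\text{if $v$ is the sink,}\\0&\text{otherwise,}\end{cases}\qquad\forall v,\tag{3c}$$
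$$u=\sum_e\ell(e)\,\varphi_e,\qquad\varphi\ge0,\tag{3d}$$
$$u\in\{0,1\}^m .\tag{3e}$$

The analysis uses two classical tools: path decomposition of flows, as in extended formulations from dynamic programs (Martin et al. 1990), and the level-set decomposition of order polytopes (Stanley 1986).

**Lemma 4.** *A vector $y$ extends to a solution of* (3b)–(3e) *if and only if all $s_j(y)$ lie in $[a,b]$ and $z(y)$ obeys the pattern of some path of the coded network. For each fixed value of the free variable $y_0$, the system* (3b)–(3d) *defines a polytope whose vertices all satisfy* (3e).

*Proof.* The expansion is acyclic, so every unit flow $\varphi$ is a convex combination of source–sink paths. By (3d), $u$ is the same combination of their codes.

If $u$ is binary, it is a vertex of the cube, and so every path with positive weight has code $u$. These paths therefore come from the same path of the coded network and share its pattern. The conditions of a pattern define a convex cone. Hence the differences of $t=\sum_e t(e)\varphi_e\in[0,1]^{n+1}$ obey the pattern. By (3b), so does $z(y)$, and all $s_j(y)$ lie in $[a,b]$.

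Conversely, suppose that $y$ has the stated properties for some path. Write $s_j(y)=a+(b-a)t_j$ with $t\in[0,1]^{n+1}$, taking $t=0$ if $a=b$. For $\theta\in[0,1)$, let $t^\theta_j$ be $1$ if $t_j>\theta$ and $0$ otherwise. This operation preserves all equalities and weak inequalities between coordinates. So each $t^\theta$, together with the given path, defines a path of the expansion. All of these have the same code. Since $\int_0^1t^\theta\,d\theta=t$, their average is a flow satisfying (3b)–(3e).

Finally, for fixed $y_0$, both $y$ and $u$ are affine functions of $\varphi$. The vertices of (3b)–(3d) thus correspond to the vertices of the flow polytope. These are paths, and their codes are binary. □

We call the constraints *ideal* in the sense of the last assertion of Lemma 4. In particular, the relaxation projects onto the convex hull of the feasible vectors $y$. This is a property of the feasible set; minimizing (3a) may still require branching.

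### 3.3. Deriving the Codes

The reduced patterns are the paths of a small digraph $G$. Its nodes are triples $(j,l,\sigma)$, where $j$ indices have been covered, $l\le k$ active tiles have been used, and $\sigma$ is the type of the last tile. An arc appends one tile, subject to the rule that $\mathsf F$ and $\mathsf O$ are not adjacent. The source is $(0,0,\text{none})$, and all nodes $(n,k,\sigma)$ are identified as the sink. We delete the nodes that lie on no source–sink path. Then $G$ has $O(nk)$ nodes, out-degree at most four, and exactly $N$ source–sink paths.

To obtain a short code, we count these paths by binary addition and turn each carry into a node. The use of counts to index a family is the principle of enumerative coding (Cover 1973), and rounding the counts to a few significant digits is a known device there (Immink 1997). Here the code must in addition be a sum of arc labels without carries, so that it is linear in the flow.

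**Lemma 5.** *For every integer $r\ge1$, one can construct in polynomial time a coded network with $O(nkr)$ arcs whose paths correspond bijectively to the reduced patterns. Each label has at most one non-zero entry, and the length satisfies*
$$m\le\big\lceil\log_2N+n\log_2(1+2^{-r})\big\rceil .$$
*If $2^r>N$, then $m=\lceil\log_2N\rceil$.*

*Proof.* We build the network backwards from the sink. A *block of height $h$* is a node whose paths to the sink have pairwise distinct label sums, all of them 0/1 vectors supported in the coordinates $1,\dots,h$. Its *capacity* is $2^h$. The sink is a block of height zero. Two operations create further blocks.

- *Prefix.* Create a node with one arc to a given block. The arc carries a tile and has label zero. The new node is a block of the same height.
- *Merge.* Take two blocks at the same position, of heights $h\ge h'$. Create a node with a blank arc to each. Give one arc the label zero and the other the unit vector in coordinate $h+1$. The new node is a block of height $h+1$.

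Merging two blocks of equal height preserves the total capacity. We also need the following observation:

(∗) Merging blocks of heights $h_i>h_{i+1}>\dots>h_q$, where $i<q$, one after another from the lowest upwards gives a block of height $h_i+1$.

Indeed, by induction the blocks below the $i$th combine to a block of height at most $h_{i+1}+1\le h_i$.

For each node $v$ of $G$, in reverse topological order, we construct a list of at most $r+1$ blocks. The paths from these blocks to the sink correspond bijectively, with the same tiles, to the paths from $v$ to the sink of $G$. The list of the sink consists of the sink itself. For any other $v$ we take three steps.

1. For each arc from $v$ to a node $v'$, prefix its tile to every block in the list of $v'$.
2. Merge blocks of equal height until the heights are distinct, say $h_1>\dots>h_q$.
3. If $v$ is not the source and $q>r+1$, merge the blocks numbered $r+1,\dots,q$ as in (∗).

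Each step preserves the correspondence of paths. Step 3 raises the total capacity by less than $2^{h_{r+1}}\le2^{h_1-r}$, and so by a factor of at most $1+2^{-r}$.

Let $W(v)$ be the total capacity of the list of $v$, and let $N(v)$ be the number of paths from $v$ to the sink of $G$. Each arc of $G$ advances the position. By induction, a node $v$ at position $j$ therefore satisfies
$$W(v)\le(1+2^{-r})^{n-j}N(v).$$
At the source, we finish by merging all blocks left after step 2 as in (∗). The resulting block has height $h_1$ if $q=1$ and height $h_1+1$ otherwise. In both cases the height is $\lceil\log_2W(\text{source})\rceil$. This block is the source of the coded network, and the bound on $m$ follows.

Each node of $G$ causes at most $4(r+1)$ prefix operations and fewer merges, which gives the bound on the size.

If $2^r>N$, then by induction the total capacity after step 2 is $N(v)<2^r$. So $q\le r$, step 3 never applies, and $W(\text{source})=N$. □

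A slightly longer code can be written directly on $G$. It is the Elias–Fano representation of an increasing sequence (Elias 1974).

**Lemma 6.** *The arcs of $G$ can be labeled so that $G$ is a coded network of length at most $k\log_2(n/k)+4k$.*

*Proof.* Write $n/k=2^{q+\eta}$ with an integer $q\ge0$ and $0\le\eta<1$. Reserve $q+2$ coordinates for each $l=1,\dots,k$, and a common field of $k+\lfloor(n-1)/2^q\rfloor$ coordinates.

Arcs carrying $\mathsf O$ get label zero. Consider an arc that leaves position $j$ and carries the $l$th active tile. In the coordinates reserved for $l$, its label records the tile type and $j\bmod2^q$. It also has a one in coordinate $l+\lfloor j/2^q\rfloor$ of the common field.

Along a path these common coordinates strictly increase, so the labels sum to a 0/1 vector. The $l$th one in the common field determines $\lfloor j/2^q\rfloor$ for the $l$th active tile. The code therefore determines the pattern. Since $2^\eta\le1+\eta$, the length is at most $k(q+3)+k2^\eta\le k(q+\eta+4)$. □

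### 3.4. Complete Models and Correctness

For the sum of absolute differences and for the maximum difference, we linearize (3a) in the usual way with $2I$ inequalities, and (3) is a MILP. For the sum of squared differences it is a convex mixed-integer quadratic program (MIQP).

**Theorem 2.** *Let $3\le B<I$, and let $[a,b]$ contain the secant slopes of the data; for example, take $a=\min_js_j(Y)$ and $b=\max_js_j(Y)$. For each of the three metrics, model* (3) *can be constructed in polynomial time in each of the versions A, B and C of Table 1. Its constraints are an ideal formulation of $S[a,b]$. Every optimal solution yields, through* (1)*, a function that minimizes the metric over all of $\mathcal P_B$.*

**Table 1.** Sizes of the formulations. Here $\log_2N\le k\log_2(3\mathrm e\,n/k)$.

| Model | Binary variables | Variables and constraints |
|---|---|---|
| Rebennack and Krasko (2020) | $B(I+1)-I-2$ | $O(IB)$ |
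| A | $\le\lceil\log_2N+0.1\rceil$ | $O(IB\log I)$ |
| B | $\lceil\log_2N\rceil$ | $O(IB\log(2N))$ |
| C | $\le k\log_2(n/k)+4k$ | $O(IB)$ |

*Proof.* For version A, use Lemma 5 with $r=\lceil\log_2n\rceil+4$. Then $n\log_2(1+2^{-r})\le1/(16\ln2)<0.1$. For version B, use Lemma 5 with $r=\lfloor\log_2N\rfloor+1$. For version C, use Lemma 6. The bound on $N$ follows from Lemma 3.

In each case the paths represent exactly the reduced patterns. By Lemmas 2 and 4, the feasible vectors $y$ form $S[a,b]$ and the constraints are ideal. By Theorem 1, a minimizer over $S[a,b]$ is a minimizer over $S$. □

The models contain no intercept variables, so they need no intercept bounds.

## 4. How Many Integer Variables Are Necessary

We treat general PWL functions in Sect. 4.1 and convex ones in Sect. 4.2.

### 4.1. Fitting General Piecewise Linear Functions

A lower bound has to restrict how a model depends on the data. Otherwise one could solve the fitting problem first and write down a model containing only the answer. We require the data values to enter convexly.

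**Definition 4.** Fix the abscissae and $B$. A *convex model with $m$ integer variables* is a convex set $Q$ of points $(Y,\xi,w,u)$, where $Y\in\mathbb R^I$, $\xi\in\mathbb R$, $u\in\mathbb R^m$, and $w$ has any dimension. Its value at $Y$ is
$$v_Q(Y)=\inf\{\xi:\ (Y,\xi,w,u)\in Q,\ u\in\mathbb Z^m\}.$$
The model is *locally faithful* if there is a ball around the value vector of some affine function in which $v_Q(Y)\le0$ holds exactly when $Y\in S$. Let $\mu$ be the least $m$ for which a locally faithful model exists. □

A locally faithful model only has to recognize perfect fits for nearly collinear data. Any model that returns the correct optimal value on such a ball does this. In particular, the models of Theorem 2 with fixed $a<b$ are locally faithful.

The models of Rebennack and Krasko (2020) are covered too. Fix their slope and intercept intervals, and take an affine function whose slope and intercept are interior to them. Choose Big-M constants that are valid on a small ball around its value vector. Then $Y$ enters the constraints affinely. By Lemma 2, every $Y\in S$ in a sufficiently small ball has an interpolant that respects the bounds.

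The parity argument in the next proof is the midpoint lemma of Lubin et al. (2022). Our part is the choice of the two families to which it is applied.

**Theorem 3.** *Every locally faithful convex model with $m$ integer variables satisfies*
$$2^m\ge\max\Big\{\binom nk,\ 2^k\binom{n-k}{k}\Big\}.$$

*Proof.* Call a finite set $Z\subset\mathbb R^n$ *separated* if $\gamma(z)\le k$ for all $z\in Z$ and $\gamma(z+z')>k$ for all distinct $z,z'\in Z$. We first show that $|Z|\le2^m$ for every such set.

We may assume $|Z|\ge2$. Let $Y^\circ$ be the center of the ball, and define
$$Y^z_j=Y^\circ_j+\tau\sum_{i=1}^nz_i\,(X_j-X_i)_+ .$$
Choose $\tau>0$ so small that all $Y^z$ with $z\in Z$ lie in the ball. We have $z(Y^z)=\tau z$. By Lemma 2, each $Y^z$ lies in $S$, and no midpoint of two of them does.

Choose $\varepsilon>0$ below the values of $v_Q$ at these finitely many midpoints. For each $z\in Z$, choose a point $(Y^z,\xi^z,w^z,u^z)\in Q$ with $\xi^z<\varepsilon$ and $u^z\in\mathbb Z^m$. If $|Z|>2^m$, two of the vectors $u^z$ agree modulo two. The midpoint of the corresponding points lies in $Q$, has integral $u$, and has $\xi<\varepsilon$. This contradicts the choice of $\varepsilon$.

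*A separated set of size $\binom nk$.* For each $k$-element set $A\subseteq\{1,\dots,n\}$, put $z_j=(-1)^j$ on $A$ and $z_j=0$ elsewhere. All runs of these vectors, and of their pairwise sums, have length one. So $\gamma(z)=k$, and $\gamma(z+z')=|A\cup A'|>k$ for $A\ne A'$.

*A separated set of size $L$.* For each pattern without $\mathsf F$, define $z$ by putting $(4,1)$ on each $\mathsf U$, $(-2,-3)$ on each $\mathsf D$, and zero elsewhere. Then $\gamma(z)=k$, and the support of $z$ has $2k$ elements.

Let $z$ and $z'$ come from different patterns. No two of the numbers $4,1,-2,-3$ sum to zero, so the support of $z+z'$ is the union of the two supports. If the supports differ, the union has more than $2k$ elements, and $\gamma(z+z')>k$.

Suppose that the supports agree. A finite set of integers has at most one partition into pairs of consecutive integers. The double tiles of the two patterns therefore occupy the same pairs. On some pair their types differ, and there $z+z'$ equals $(2,-2)$. If $\gamma(z+z')\le k$, all runs of $z+z'$ would have even length. The support could then be partitioned into consecutive pairs of equal sign, contrary to the uniqueness of the partition. □

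Comparing this with Sect. 3 shows that version A can hardly be improved in its number of integer variables.

**Theorem 4.** *Let $3\le B<I$ and $\nu=\min\{k,n-k\}$. Let $m_{\mathrm A}$ be the number of binary variables in version A, and let $\mu$ be as in Definition 4.*

1. *In all cases,*
$$\mu\le m_{\mathrm A}\le\Big(1+\frac{2}{\log_2(n/\nu)}\Big)\mu\le3\mu .$$
2. *If $5k<2n$, then, with $\Delta$ as in* (2),
$$\lceil\log_2L\rceil\le\mu\le m_{\mathrm A}\le\lceil\log_2L+\Delta+0.1\rceil .$$
3. *If $4k\le n$ and $3k^3\le n^2$, then*
$$k+\Big\lceil\log_2\binom{n-k}{k}\Big\rceil\le\mu\le m_{\mathrm A}\le k+\Big\lceil\log_2\binom{n-k}{k}\Big\rceil+1 .$$

*Proof.* Version A is locally faithful, so $\mu\le m_{\mathrm A}$. Theorem 3 gives
$$\mu\ge\log_2\binom nk\ge\nu\log_2(n/\nu).$$
By Lemma 3 and $\nu\ge1$, we have $m_{\mathrm A}\le\lceil\mu+\nu\log_23+0.1\rceil\le\mu+2\nu$. Since $n/\nu\ge2$, part 1 follows.

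Part 2 combines Theorems 2 and 3 with (2). Under the hypotheses of part 3, Lemma 3 gives $\Delta+0.1\le2.6/3+0.1<1$, so part 3 follows from part 2. □

In particular, $m_{\mathrm A}/\mu\to1$ whenever $B/I\to0$. Version C, with its $O(IB)$ variables and constraints, has at most $\mu+4k$ binary variables.

### 4.2. Fitting Convex Piecewise Linear Functions

If the fitted function must be convex, as in Toriello and Vielma (2012), the bounds coincide. Here local faithfulness refers to the value vectors of the convex members of $\mathcal P_B$.

**Theorem 5.** *Let $2k\le n$, and put $m=\lceil\log_2\binom{n-k}{k}\rceil$. Every locally faithful convex model for fitting convex PWL functions has at least $m$ integer variables. For each of the three metrics, there is an exact model of the form* (3) *with ideal constraints, $m$ binary variables, and $O(IB(m+1))$ variables and constraints.*

*Proof.* For the lower bound, use the second family in the proof of Theorem 3, restricted to the patterns made of $\mathsf O$ and $\mathsf U$. There are $\binom{n-k}{k}$ of them. Their vectors $z$ are non-negative, so the interpolants in Lemma 2 are convex. The midpoints do not even lie in $S$.

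For the upper bound, let $y$ be the value vector of a convex $p\in\mathcal P_B$. Then $z(y)\ge0$, and $z(y)$ obeys a pattern. Any $\mathsf D$ tile covers only zeros and may be changed to $\mathsf U$.

If the pattern has $f\ge1$ tiles $\mathsf F$, it has $n-2k+f\ge1$ tiles $\mathsf O$. Choose an $\mathsf F$ and an $\mathsf O$ with only $\mathsf U$ tiles between them, say $i$ of these. This stretch has $2i+2$ indices and $i+1$ active tiles. Retile it with $i+1$ tiles $\mathsf U$. Repeating this step shows that $z(y)$ obeys a pattern made of $\mathsf O$ and $\mathsf U$. Conversely, any vector obeying such a pattern gives a convex interpolant through (1).

Restrict $G$ to the paths using these two tile types. The proof of Lemma 5 applies unchanged, and with $r=m+1$ it gives a coded network of length $m$. Lemma 4 and the convex case of Theorem 1 complete the proof. □

## 5. Fitting Continuous Functions

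Let $f$ be continuous on $[\underline X,\overline X]$. Let $E_B$ and $E_B[a,b]$ be the infima of $\|f-p\|_\infty$ over $\mathcal P_B$ and $\mathcal P_B[a,b]$, respectively. Theorem 3 of Rebennack and Krasko (2020) shows that their refinement algorithm approaches the best error permitted by the slope and intercept bounds. We now determine when the slope bounds cost nothing.

Put $\psi(t)=\max\{at,bt\}$ and
$$\Gamma[a,b]=\frac12\max_{x,x'\in[\underline X,\overline X]}\big(f(x)-f(x')-\psi(x-x')\big).$$
This number is non-negative and does not depend on $B$.

**Theorem 6.** *For every continuous $f$ and all $a\le b$,*
$$E_B[a,b]=\max\{E_B,\ \Gamma[a,b]\}.$$

*Proof.* Every $p\in\mathcal P_B[a,b]$ satisfies $p(x)-p(x')\le\psi(x-x')$. Hence $\Gamma[a,b]\le\|f-p\|_\infty$. Together with $E_B\le E_B[a,b]$, this proves one inequality.

For the other, we use the extension formula of McShane (1934) and define
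$$g(x)=\Gamma[a,b]+\min_{x'}\big(f(x')+\psi(x-x')\big).$$
Since $\psi$ is subadditive, $g(x)-g(x'')\le\psi(x-x'')$ for all $x$ and $x''$. So the difference quotients of $g$ lie in $[a,b]$. Taking $x'=x$ gives $g\le f+\Gamma[a,b]$, and the definition of $\Gamma[a,b]$ gives $g\ge f-\Gamma[a,b]$.

For any $p\in\mathcal P_B$, Lemma 1 provides $q\in\mathcal P_B[a,b]$ between $p$ and $g$. It satisfies $\|f-q\|_\infty\le\max\{\|f-p\|_\infty,\Gamma[a,b]\}$. Take the infimum over $p$. □

A slope interval is therefore safe if and only if $\Gamma[a,b]\le E_B$. This gives two explicit choices.

- If $f$ is Lipschitz, any interval containing its difference quotients is safe for all $B$, because then $\Gamma[a,b]=0$.
- For a general continuous $f$ with modulus of continuity $\omega$, suppose that a lower bound $0<\underline E\le E_B$ is known, for instance from a discrete fit. Choose $\delta>0$ with $\omega(\delta)\le2\underline E$. Then $|f(x)-f(x')|\le2\underline E\,(1+|x-x'|/\delta)$. So $[-2\underline E/\delta,\,2\underline E/\delta]$ has $\Gamma\le\underline E$ and is safe.

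Safe intercept bounds follow for models that need them. Let $[a,b]$ be safe and let $\overline E>E_B$. The intercept of a segment of slope $c$ is $p(x)-cx$ for any $x$ in that segment. Hence every $p\in\mathcal P_B[a,b]$ with error at most $\overline E$ has all its intercepts in
$$\Big[\min_x\big(f(x)-\psi(x)\big)-\overline E,\ \ \max_x\big(f(x)+\psi(-x)\big)+\overline E\Big].$$
For the maximum difference, this answers the question of safe bounds raised by Rebennack and Krasko.

## 6. Model Sizes for Benchmark Instances

Table 2 evaluates part 2 of Theorem 4 at the sizes of four instances used by Rebennack and Krasko (2020). The entries come from the formulas above and are not solver results. In all four cases the upper and lower bounds agree, so version A has exactly the minimum number of integer variables.

**Table 2.** Numbers of binary variables.

| Data set | $I$ | $B$ | Rebennack and Krasko | $\log_2L$ | $\Delta$ | $m_{\mathrm A}=\mu$ |
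|---|---|---|---|---|---|---|
| Titanium | 49 | 11 | 499 | 36.28 | $<0.56$ | 37 |
| Rmheight | 84 | 7 | 509 | 29.24 | $<0.02$ | 30 |
| Paperweight | 231 | 6 | 1,159 | 30.63 | $<0.01$ | 31 |
| Elevationbig | 1,216 | 6 | 6,084 | 40.37 | $<0.01$ | 41 |

## 7. Conclusions

Optimal continuous PWL fitting has exact MILP and convex MIQP models with ideal constraints and $O(B\log(2I/B))$ binary variables. The data provide safe slope bounds, so the resulting fits are optimal without further hypotheses. Among models in which the data values enter convexly, version A has at most three times the fewest possible integer variables. It has at most one more than the fewest when $4k\le n$ and $3k^3\le n^2$.

Two questions remain. The first is the exact value of $\mu$ for general PWL functions, particularly when $B$ is proportional to $I$. The second is practical performance. A short code changes how a solver branches, and we have not tested whether the new models are solved faster than the existing ones.
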